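\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Wi}{\mathbb{W}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{AWGN Channel Capacity with a Large Energy Harvesting Buffer: A Brownian Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study an AWGN channel whose transmitter stores harvested energy in a buffer of size $\Gamma$. The arrivals are i.i.d., are known causally at the transmitter, and have positive mean and tail $o(t^{-3})$; a finite third moment suffices. We prove that the capacity is $C(\infty)-\kappa\Gamma^{-2}+o(\Gamma^{-2})$, and identify $\kappa\in(0,\infty)$ as the value of an information theoretic control problem for Brownian motion. In particular, $\kappa$ depends on the arrivals only through their mean and variance. The same holds, with a constant $\kappa_R$, when the receiver knows the arrivals. We give explicit bounds on both constants. We also find their leading terms in closed form at low SNR (for nonconstant arrivals), for large arrival variance and, in the case of $\kappa_R$, at high SNR.
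\end{abstract}

\section{Introduction}
An energy harvesting transmitter with an infinite buffer achieves the capacity $C(\infty)$ of the AWGN channel whose average power is the mean harvested energy (\cite{RSV}, \cite{OU}). With a finite buffer the channel has a state which depends on past inputs and is hidden from the receiver, and no closed form for the capacity $C(\Gamma)$ is known. Deekshith, Sharma and Rajesh \cite{DSR} study this model. They show that the rate of truncated Gaussian signalling tends to $C(\infty)$ as $\Gamma\to\infty$. This leaves open how much capacity a given buffer costs, and how the transmitter should use it.

The capacity is found within a constant gap in \cite{DFO} for Bernoulli arrivals. For general i.i.d.\ arrivals, \cite{SNO} gives $n$-letter formulas and an approximation within $3.85$ bits. It also asks which features of the arrivals determine the capacity and how large the buffer should be. A constant gap does not resolve the loss $C(\infty)-C(\Gamma)$ of a large buffer, since that loss tends to zero. For constant arrivals, \cite{JA} bounds the capacity through the volume of the set of feasible codewords. Discrete channels are treated in \cite{MH} and \cite{SSP}.

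More is known about power control, where a slot with energy $e$ is simply credited with a concave function of $e$. There \cite{SK} achieves a loss of order $(\log\Gamma)^2/\Gamma^2$, and inverse square laws for related buffer problems appear in \cite{Tse} and \cite{BG}. That formulation omits two effects. The energy of a codeword fluctuates, and any adaptation to the arrivals acts as noise at a receiver which does not see them. We will see that both enter the capacity at order $\Gamma^{-2}$.

In this paper we determine the capacity up to $o(\Gamma^{-2})$ for i.i.d.\ arrivals with tail $o(t^{-3})$, with and without knowledge of the arrivals at the receiver. We prove that $\Gamma^2(C(\infty)-C(\Gamma))$ converges, and identify the limit as the value of a Brownian problem. To our knowledge, the existence of this limit was not known even for constant arrivals. We do not have a closed form for it at general parameter values, but we evaluate it in several limiting regimes. The proof uses the known principle that the output of a good code is close in divergence to the capacity achieving output \cite{SV}. It also uses a dimension free variant of the Wasserstein continuity of entropy in \cite{PW}.

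Section II describes the channel and its Brownian counterpart. Section III states the limit theorem, and Section IV gives the signalling scheme behind it. Section V evaluates the constants and Section VI concludes. The proofs are in the appendices.

\section{Model and Notation}
We use the channel of \cite{DSR}. The output in slot $k$ is $W_k=X_k+N_k$, with $\{N_k\}$ i.i.d.\ $\Nor(0,\sigma^2)$ and $\sigma^2>0$. The arrivals $Y_k\ge0$ are i.i.d.\ and independent of the noise, with mean $P>0$ and variance $v\ge0$. We assume
\begin{equation}\label{tail}
\Pr(Y_1>t)=o(t^{-3}),\qquad t\to\infty .
\end{equation}
The buffer level starts from a fixed $E_1\in[0,\Gamma]$ and obeys
\[
X_k^2\le E_k+Y_k,\qquad E_{k+1}=\min\{\Gamma,\;E_k+Y_k-X_k^2\}.
\]
The overflow is $O_k=(E_k+Y_k-X_k^2-\Gamma)^+$. The input $X_k$ is a function of the message and $Y_1,\dots,Y_k$, and there is no feedback. The capacity, for vanishing average error probability, is $C(\Gamma)$ if the decoder sees $W^n$ and $C_R(\Gamma)$ if it sees $(W^n,Y^n)$. Logarithms are natural, and $C(\infty)=\frac12\log(1+P/\sigma^2)$.

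The side information in $C_R$ is the arrival sequence, as in \cite{SNO}. It is not the buffer state considered in \cite[Theorem 1]{DSR}, which depends on the message and so forms a second channel output. We do not use that theorem.

We write $D(X\|Q)$ for the divergence of the law of $X$ from $Q$, and $D(X|Y\|Q)$ for the mean divergence of the conditional law given $Y$. Differential entropy is $\mathsf h$, and $\|X\|_2^2=\Ex\|X\|^2$. From now on $Q=\Nor(0,P+\sigma^2)$.

Let $X^n$ be a feasible input which is a function of $(\Psi,Y^n)$, where $\Psi$ is independent of the arrivals and the noise. Put
\[
\Delta=\frac{nP-\Ex\|X^n\|^2}{2(P+\sigma^2)}=\frac{\Ex[\sum_kO_k+E_{n+1}-E_1]}{2(P+\sigma^2)} .
\]
Computing $D(W^n|X^n\|Q^n)$ gives $I(X^n;W^n)=nC(\infty)-\Delta-D(W^n\|Q^n)$. The chain rule, and the same computation given $Y^n$, yield
\begin{align}
nC(\infty)-I(\Psi;W^n)&=\Delta+D(W^n\|Q^n)+I(X^n;W^n|\Psi),\label{loss}\\
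nC(\infty)-I(\Psi;W^n,Y^n)&=\Delta+D(W^n|Y^n\|Q^n).\label{lossR}
\end{align}

We now define the limiting problem. Let
\[
a=4P\sigma^2,\qquad a'=2\sigma^4,\qquad b=2P^2,\qquad s=a+a'+b=2(P+\sigma^2)^2 .
\]
Let $\Wi_q$ be the law on $[0,T]$ of Brownian motion with variance $q$ per unit time. A \emph{Brownian policy} is a jointly distributed triple $(M,A,S)$ with the following properties. The label $M$ takes values in a Polish space, $A$ has law $\Wi_v$, and $S$ is a continuous process with values in $[0,1]$. The policy is causal: for each $t$, $(M,A_{[0,t]},S_{[0,t]})$ is independent of $(A_r-A_t)_{r\ge t}$.

Take independent standard Brownian motions $B,B'$, independent of the policy, and set
\[
U=A-S+S_0,\qquad V=U+\sqrt a\,B,\qquad Z=V+\sqrt{a'}\,B' .
\]
The two costs of the policy are
\begin{equation}\label{cost}
J=D(Z\|\Wi_s)+I(U;V|M),\qquad J_R=D(Z|A\|\Wi_s).
\end{equation}
Their infima over all policies on $[0,T]$ are $K(T)$ and $K_R(T)$. Apart from $T$, these depend only on $(P,v,\sigma^2)$.

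Here a unit of time stands for $\Gamma^2$ slots and a unit of energy for $\Gamma$. The process $S$ is the buffer level, while $A$, $U$ and $Z$ are the centred cumulative harvested, spent and received energies. The two noises come from the last two terms of $W_k^2=X_k^2+2X_kN_k+N_k^2$. We will show that, for a good code, the contribution of $N_k^2$ can be computed from the message and the output. This is why $V$ appears in (\ref{cost}).

\section{Capacity of Large Buffer System}
Our main result is that the Brownian problem gives the exact cost of a large buffer.

\begin{theorem}\label{T1}
Let the arrivals be i.i.d.\ with mean $P>0$ and variance $v$, and satisfy (\ref{tail}). As $\Gamma\to\infty$,
\[
C(\Gamma)=C(\infty)-\frac{\kappa+o(1)}{\Gamma^2},\qquad C_R(\Gamma)=C(\infty)-\frac{\kappa_R+o(1)}{\Gamma^2},
\]
where
\[
\kappa=\lim_{T\to\infty}\frac{K(T)}T=\sup_{T>0}\frac{K(T)}T,\qquad
\kappa_R=\lim_{T\to\infty}\frac{K_R(T)}T=\sup_{T>0}\frac{K_R(T)}T .
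\]
Moreover, $0<\kappa_R\le\kappa<\infty$.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\noindent\textbf{Remarks:} 1) Two such arrival laws with the same mean and variance have capacities within $o(\Gamma^{-2})$ of each other. The buffer needed to come within $\epsilon$ of $C(\infty)$ is $(1+o(1))\sqrt{\kappa/\epsilon}$ as $\epsilon\to0$.

2) Condition (\ref{tail}) is nearly necessary. Let $f(t)=\frac12\log(1+t/\sigma^2)$ and $t_k=\Ex[X_k^2+O_k|Y^n]$. Then $t_k\ge Y_k-\Gamma$, $\sum_k\Ex t_k\le nP+\Gamma$, and $I(\Psi;W^n,Y^n)\le\sum_k\Ex f(t_k)$. For large $\Gamma$ we have $f(t)\le f(P)+f'(P)(t-P-\frac12t\mathbf 1\{t\ge\Gamma\})$. Hence
\[
C(\infty)-C_R(\Gamma)\ge\frac{\Gamma\Pr(Y_1\ge2\Gamma)}{4(P+\sigma^2)} .
\]
A loss of $O(\Gamma^{-2})$ therefore forces the tail to be $O(t^{-3})$.

\section{Achievable Rate via Gain Controlled Gaussian Signalling}
The scheme of \cite{DSR} truncates i.i.d.\ Gaussian symbols of variance at most $P$. By the central limit theorem, in any $\Gamma^2$ slots the arrivals exceed the symbol energies by $2\Gamma$ with probability bounded away from zero. At least $\Gamma$ then overflows, so the term $\Delta$ alone causes a loss of at least order $1/\Gamma$ per slot. We keep the truncation, but precede it by a gain which follows a Brownian policy.

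Fix $\eta,\delta\in(0,1)$, $T\ge1$ and a policy on $[0,T]$, and let $m=\lfloor T/\delta\rfloor$. Time is divided into blocks of $L$ slots. Put $\gamma=\sqrt{L/\delta}$ and $\ell=\eta\gamma$, and take the largest $L$ with $\gamma+6\ell\le\Gamma$.

\subsection{Target Levels}
Sample independent copies of the policy at times $0,\delta,\dots,m\delta$ and place them one after another. Before each copy insert a linking step. This step has a fresh $\Nor(0,v\delta)$ arrival increment and moves the level to the initial value of that copy. A linking step and the next $m$ steps form a \emph{frame}.

We obtain i.i.d.\ $\Nor(0,v\delta)$ increments $\bar A_j$, levels $\bar S_j\in[0,1]$ with $\bar S_0=0$, and the collection $\bar M$ of all labels. Put
\[
\bar U_j=\bar A_j+\bar S_{j-1}-\bar S_j .
\]
By causality, $\bar S_j$ can be generated from $\bar M,\bar A_1,\dots,\bar A_j$ and independent auxiliary randomness.

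The transmitter draws $\bar A_1$ at random. For $j\ge2$ it takes $\bar A_j$ to be the randomized quantile transform, to $\Nor(0,v\delta)$, of the total arrival in block $j-1$. Thus it knows $\bar S_j$ when block $j$ begins.

\subsection{Signalling in Block $j$}
Index the slots of the block by $k=1,\dots,L$, and let $G=(G_1,\dots,G_L)$ be fresh i.i.d.\ $\Nor(0,P)$ symbols. A regulator guards against unusually large fluctuations. It starts at $x_0=0$ and evolves as
\begin{equation}\label{reg}
\tilde x_k=x_{k-1}+Y_k-(1+u(x_{k-1}))G_k^2,\qquad x_k=\max\{-\ell,\min\{\ell,\tilde x_k\}\},
\end{equation}
where
\[
u(x)=\frac{c_0\sgn(x)}{\ell+d_0-|x|}\,\mathbf 1\{|x|>\ell/2\},\qquad d_0=\max\{1,2c_0\}.
\]
The constant $c_0$ depends only on the arrival law and is chosen in Lemma \ref{Lreg}. Note that $|u|\le\frac12$.

Let $H=\|G\|^2-LP$ and $H'=H\mathbf 1\{|H|\le\ell\}$. The surplus passed to the next block is $F_j=x_L+H'$, with $F_0=0$. Define
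\[
\hat U_j=F_{j-1}/\gamma+\bar S_{j-1}-\bar S_j,\qquad r=\frac{\gamma\hat U_j-H'}{\|G\|^2},\qquad g_k=(1+r+u(x_{k-1}))G_k^2 .
\]
The transmitter sends
\begin{equation}\label{sig}
X_k=\sgn(G_k)\min\Big\{\sqrt{g_k^+},\ \sqrt{E_k+Y_k}\Big\}.
\end{equation}

Let $\Psi$ consist of $\bar M$, all the Gaussian symbols and all the auxiliary randomness. Run the scheme from an empty buffer for $n$ slots, forming a whole number of frames. Let $R(\Gamma)$ and $R_R(\Gamma)$ be the upper limits of $I(\Psi;W^n)/n$ and $I(\Psi;W^n,Y^n)/n$.

Inputs computed for an initially empty buffer are feasible from every initial level. Repeating the $n$-slot scheme therefore gives a memoryless channel whose input is the Shannon strategy $\Psi$ \cite{Sh}. By the coding theorem for such channels, $R(\Gamma)\le C(\Gamma)$ and $R_R(\Gamma)\le C_R(\Gamma)$.

\begin{theorem}\label{T2}
Under the assumptions of Theorem \ref{T1} there are $c,c'>0$, depending only on $\eta$, $\sigma^2$ and the arrival law, such that
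\[
\limsup_{\Gamma\to\infty}\Gamma^2\big(C(\infty)-R(\Gamma)\big)\le(1+6\eta)^2\Big(\frac{J+c/\delta}{T}+ce^{-c'/\delta}\Big).
\]
The same holds with $R_R,J_R$ in place of $R,J$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{Evaluation of the Constants}
The next theorem concerns $\kappa$ and $\kappa_R$ as functions of $(P,v,\sigma^2)$. For the channel, this means that the limit $\Gamma\to\infty$ is taken first.

\begin{theorem}\label{T3}
For all $P,\sigma^2>0$ and $v\ge0$,
\begin{align}
\frac{\pi^2v^2}{2s}+\frac{b^3}{27s^2}&\le\kappa_R\le\frac{\pi^2(v+b)^2}{2s},\label{bR}\\
\frac{\pi^2v^2}{2(v+a)}&\le\kappa\le\frac{\pi^2(v+b)^2}{2}\Big(\frac1s+\frac1a\Big).\label{bN}
\end{align}
In each of the following limits the other two parameters are fixed.
\begin{enumerate}
\item[(i)] If $v>0$ and $\sigma^2\to\infty$, then $\displaystyle\kappa\sim\frac{\pi^2v^2}{8P\sigma^2}$ and $\displaystyle\kappa_R\sim\frac{\pi^2v^2}{4\sigma^4}$.
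\item[(ii)] If $v\to\infty$, then $\displaystyle\kappa\sim\kappa_R\sim\frac{\pi^2v^2}{4(P+\sigma^2)^2}$.
\item[(iii)] If $\sigma^2\to0$, then $\displaystyle\kappa_R\to\frac{\pi^2(v+2P^2)^2}{4P^2}$. For constant arrivals, $\kappa=\kappa_R\to\pi^2P^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\noindent\textbf{Remarks:} Receiver knowledge of the arrivals does not change $C(\infty)$, but it can change the required buffer greatly. As the permitted loss tends to zero, the ratio of the buffers needed without and with this knowledge tends to $\sqrt{\kappa/\kappa_R}$. By (i), at low SNR this is asymptotic to $\sqrt{\sigma^2/(2P)}$ for every nonconstant arrival law satisfying (\ref{tail}). By (ii), it tends to one as the arrivals become very bursty.

\subsection*{Example: Bernoulli Arrivals}
Let $Y_k=P/p$ with probability $p$, and $Y_k=0$ otherwise. Then (\ref{bR}) gives
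\[
(1-p)^2\le\frac{4p^2(P+\sigma^2)^2}{\pi^2P^4}\,\kappa_R\le(1+p)^2 .
\]
For $p=0.01$ this determines $\kappa_R$ within $4.1\%$ at every SNR.

\section{Conclusions}
For i.i.d.\ arrivals satisfying (\ref{tail}), we have characterized the finite buffer AWGN capacity up to $o(\Gamma^{-2})$. To this order only the mean and variance of the arrivals matter, and Gaussian signalling with a suitable gain comes arbitrarily close to the optimal constant. A closed form for the Brownian problem at general parameter values remains open, as does the corresponding limit with feedback.

\section*{Appendix A\\ Proof of Theorem \ref{T1}}
\textbf{Achievability:} In Theorem \ref{T2} use policies with $J\le K(T)+1$. Let $T\to\infty$, then $\delta\to0$, then $\eta\to0$. This gives
\[
\limsup_{\Gamma\to\infty}\Gamma^2(C(\infty)-C(\Gamma))\le\liminf_{T\to\infty}K(T)/T,
\]
and likewise for $C_R$.

\textbf{Converse:} Fix $T>0$, and suppose that $\Gamma^2(C(\infty)-C(\Gamma))\to\lambda<\infty$ along a sequence $\Gamma\to\infty$. We show that $K(T)\le\lambda T$, and likewise for $C_R$. Together with achievability, this proves all the equalities in the theorem. The inequality $\kappa_R\le\kappa$ follows from $C\le C_R$. Positivity and finiteness follow from (\ref{bR}) and (\ref{bN}), whose proofs do not use them.

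\emph{Step 1: Choice of a window.} Let $n=\lceil T\Gamma^2\rceil$. Take codes with vanishing error, rates approaching $C(\Gamma)$ and lengths that are multiples of $n$. Let $\Psi$ be the message. By Fano's inequality, the left side of (\ref{loss}) per slot is asymptotically at most $C(\infty)-C(\Gamma)$.

Cut the code into windows of $n$ slots. Let $X_{(i)},W_{(i)}$ be the input and output in window $i$, and let $M_{(i)}$ consist of the message and all earlier arrivals. The reference law is a product, so the divergence in (\ref{loss}) is at least $\sum_iD(W_{(i)}\|Q^n)$. Given $M_{(i)}$, the earlier outputs are independent of $W_{(i)}$. Hence
\[
\mathsf h(W_{(i)}|\Psi,W_{(1)},\dots,W_{(i-1)})\ge\mathsf h(W_{(i)}|M_{(i)}),
\]
and the last term of (\ref{loss}) is at least $\sum_iI(X_{(i)};W_{(i)}|M_{(i)})$.

For a sufficiently long code, some window therefore satisfies
\begin{equation}\label{win}
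\frac{\Ex\sum_{k\le n}O_k}{2(P+\sigma^2)}+D(W^n\|Q^n)+I(X^n;W^n|M_\Gamma)\le\lambda T+o(1).
\end{equation}
Here we have relabelled its slots $1,\dots,n$ and written $M_\Gamma$ for its $M_{(i)}$. The variable $M_\Gamma$ is independent of $(Y^n,N^n)$. It determines $E_1$, and together with $Y^k$ it determines $X_k$ and $E_{k+1}$.

\emph{Step 2: Rescaling.} Let $\mathbb T$ be the set of rationals in $[0,T]$. For $t\in\mathbb T$ and $k=\lfloor t\Gamma^2\rfloor$ put
\begin{gather*}
A^\Gamma_t=\frac1\Gamma\sum_{i\le k}(Y_i-P),\qquad S^\Gamma_t=\frac{E_{k+1}}\Gamma,\qquad Z^\Gamma_t=\frac1\Gamma\sum_{i\le k}(W_i^2-P-\sigma^2),\\
\beta_t=\frac2\Gamma\sum_{i\le k}X_iN_i,\qquad\beta'_t=\frac1\Gamma\sum_{i\le k}(N_i^2-\sigma^2),\\
U^\Gamma_t=A^\Gamma_t-S^\Gamma_t+S^\Gamma_0=\frac1\Gamma\sum_{i\le k}(X_i^2+O_i-P).
\end{gather*}
By (\ref{win}) the total overflow has bounded mean. So $Z^\Gamma_t-U^\Gamma_t-\beta_t-\beta'_t\to0$ in probability.

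Consider the vectors $X,N$ formed by the slots between two times $t<t'$. As $U^\Gamma_t$ and $U^\Gamma_{t'}$ are tight, $\|X\|^2/\Gamma^2\to P(t'-t)$ in probability. Given $(M_\Gamma,Y^n)$, split $N$ into its coordinate $N^\parallel$ along $X$ and the orthogonal part $N^\perp$. These are independent, and
\[
\langle X,N\rangle=\|X\|N^\parallel,\qquad\|N\|^2=(N^\parallel)^2+\|N^\perp\|^2 .
\]
Disjoint intervals are conditionally independent. Hence the conditional finite dimensional laws of $(\beta,\beta')$ given $(M_\Gamma,Y^n)$ converge in probability to those of $(\sqrt aB,\sqrt{a'}B')$.

\emph{Step 3: Recovering the noise energy.} Let $p_k(\cdot|M_\Gamma)$ be the conditional density of $W^k$. The conditional information density is
\[
\imath_k=-\frac{\|N^k\|^2}{2\sigma^2}-\frac k2\log(2\pi\sigma^2)-\log p_k(W^k|M_\Gamma).
\]
Its mean $I(X^k;W^k|M_\Gamma)$ is bounded by (\ref{win}). Since $\Ex e^{-\imath_k}\le1$, we have $\Ex|\imath_k|\le\Ex\imath_k+2=O(1)$. Define
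\[
V^\Gamma_t=\frac1\Gamma\Big(\|W^k\|^2-kP+k\sigma^2\log(2\pi\sigma^2)+2\sigma^2\log p_k(W^k|M_\Gamma)\Big).
\]
Then $V_t^\Gamma=Z^\Gamma_t-\beta'_t-2\sigma^2\imath_k/\Gamma$, so $V^\Gamma_t-U^\Gamma_t-\beta_t\to0$ in probability. Also, $V^\Gamma$ is a function of $(M_\Gamma,W^n)$ and $U^\Gamma$ is a function of $(M_\Gamma,Y^n)$. Therefore
\begin{equation}\label{dp}
I(U^\Gamma;V^\Gamma|M_\Gamma)\le I(Y^n;W^n|M_\Gamma)=I(X^n;W^n|M_\Gamma).
\end{equation}

\emph{Step 4: The limit.} Let $\nu_\Gamma$ be the conditional law of $(A^\Gamma,S^\Gamma,V^\Gamma,Z^\Gamma)$ given $M_\Gamma$. It is a random probability measure on the Polish space $(\mathbb R^4)^{\mathbb T}$. The mean measures are tight, so along a subsequence $\nu_\Gamma$ converges in law to a random measure $\nu$. Put $M=\nu$, draw $(A,S,V,Z)$ from $\nu$, and let $U=A-S+S_0$. Almost surely, the following hold under $\nu$.
\begin{itemize}
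\item $S$ takes values in $[0,1]$, and $A$ has law $\Wi_v$ on $\mathbb T$. The latter holds because $A^\Gamma$ is independent of $M_\Gamma$.
\item For $t\in\mathbb T$, $(A_r,S_r)_{r\le t}$ is independent of $(A_r-A_t)_{r\ge t}$. This holds under $\nu_\Gamma$, and independence is preserved by weak limits.
\item $(V-U,Z-V)$ is independent of $(A,S)$ and has the law of $(\sqrt aB,\sqrt{a'}B')$, by Steps 2 and 3.
\end{itemize}

If $W^n$ had law $Q^n$, the law of $Z^\Gamma$ would converge to $\Wi_s$. Data processing and the joint lower semicontinuity of divergence give
\[
D(Z\|\Wi_s)\le\liminf D(W^n\|Q^n).
\]
The mutual information between $U$ and $V$ is a nonnegative lower semicontinuous function of their joint law. The portmanteau theorem and (\ref{dp}) give
\[
I(U;V|M)\le\liminf I(X^n;W^n|M_\Gamma).
\]

Since $D(Z\|\Wi_s)<\infty$, $Z$ almost surely extends continuously to $[0,T]$. So do $A$, $V-U$ and $Z-V$, and hence so does $S$. Causality extends to real $t$ by continuity. The costs are unchanged, since continuous paths are determined by their values on $\mathbb T$. Thus $(M,A,S)$ is a Brownian policy, and $J\le\lambda T$ by (\ref{win}).

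\emph{Step 5: Arrivals known at the receiver.} Start from (\ref{lossR}). Its divergence is that of the pair (outputs, arrivals) from a law which is a product over windows. So (\ref{win}) holds with $D(W^n|Y^n\|Q^n)$ in place of its last two terms. Omit Step 3 and set $V^\Gamma=U^\Gamma+\beta$. In Step 4, apply data processing and lower semicontinuity to the pair $(A^\Gamma,Z^\Gamma)$. This gives $J_R=D((A,Z)\|\Wi_v\otimes\Wi_s)\le\lambda T$. \hfill$\square$

\section*{Appendix B\\ Proof of Theorem \ref{T2}}
We need a stability estimate which does not depend on the dimension, and a bound on the activity of the regulator.

\begin{lemma}\label{Lstab}
Let $G,X,N,W'$ be square integrable random vectors in $\mathbb R^n$. Suppose that $G$ is Gaussian with covariance $pI$, $p\ge0$, and that $N\sim\Nor(0,\sigma^2I)$ is independent of $(G,X)$. If $Q_0$ is the law of $G+N$, then
\[
D(X+N\|Q_0)\le D(W'\|Q_0)+2\sigma^{-2}\|X-G\|_2\,\|X+N-W'\|_2 .
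\]
\end{lemma}
\begin{proof}
We may assume $\Ex G=0$. Let $X_t$ be $X$ plus an independent standard Brownian motion at time $t$, and let $f_t$ be its density. Put
\[
D_t=D(X_t\|\Nor(0,(p+t)I)),\qquad\rho_t=\nabla\log f_t(X_t)+\frac{X_t}{p+t}.
\]
Since $Q_0$ is log-concave, the HWI inequality \cite{OV} bounds $D(X+N\|Q_0)-D(W'\|Q_0)$ by $\|\rho_{\sigma^2}\|_2$ times the quadratic Wasserstein distance between the two laws. That distance is at most $\|X+N-W'\|_2$.

For $t<t'$ we have
\[
\Ex[\nabla\log f_t(X_t)|X_{t'}]=\nabla\log f_{t'}(X_{t'}),\qquad
\Ex[X_t|X_{t'}]=X_{t'}+(t'-t)\nabla\log f_{t'}(X_{t'}).
\]
Hence $\Ex[\rho_t|X_{t'}]=\frac{p+t'}{p+t}\rho_{t'}$, and $\|\rho_t\|_2$ is nonincreasing. De Bruijn's identity gives $\frac d{dt}D_t=-\frac12\|\rho_t\|_2^2$. Integrating over $[\sigma^2/2,\sigma^2]$ and using the joint convexity of divergence,
\[
\tfrac14\sigma^2\|\rho_{\sigma^2}\|_2^2\le D_{\sigma^2/2}\le\sigma^{-2}\|X-G\|_2^2 .\qedhere
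\]
\end{proof}

\begin{lemma}\label{Lreg}
Let $\tau=\min\{k:|\sum_{i\le k}(Y_i-G_i^2)|>\ell/2\}$. There are constants $c_0$ and $c$, depending only on the arrival law, such that as $\ell\to\infty$ the regulator (\ref{reg}) satisfies
\[
\Ex\sum_{k\le L}\big(u(x_{k-1})^2+|\tilde x_k-x_k|\big)\le c\,(1+L/\ell^2)\Pr(\tau\le L)+L\cdot o(\ell^{-2}).
\]
\end{lemma}
\begin{proof}
Take $\ell\ge2d_0$. Let $\Phi(x)=-\log(1-x^2/(\ell+d_0)^2)\ge0$ and $d=\ell+d_0-|x|$. Then $|\Phi'|\le1/d$ and $\Phi''\le2/d^2$. For $|x|>\ell/2$ we also have $|\Phi'|\ge1/(2d)$.

Consider a step from $x\in[-\ell,\ell]$, with increment $\xi=Y_k-(1+u(x))G_k^2$ before clipping. Its mean is $-Pu(x)$, and $|\xi|\le Y_k+\frac32G_k^2$. So $\Ex\xi^2$ and $\sup_tt^3\Pr(|\xi|>t)$ are bounded independently of $c_0$, $x$ and $\ell$.

If $|\xi|\le d/2$, the change in $\Phi$ is at most $\Phi'(x)\xi+4\xi^2/d^2$, because clipping cannot increase $\Phi$. If $|\xi|>d/2$, the change is at most $\Phi(\ell)-\Phi(x)\le\log(d/d_0)\le d$. Thus the mean change is at most
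\[
-Pu\Phi'+\frac{4\Ex\xi^2}{d^2}+\frac{\Ex[|\xi|;|\xi|>d/2]}d+d\Pr(|\xi|>d/2)\le-Pu\Phi'+\frac{c_1}{d^2},
\]
where $c_1$ does not depend on $c_0$. Choose $c_0=2(c_1+1)/P$. Treating $|x|>\ell/2$ and $|x|\le\ell/2$ separately, the mean change is at most $-d^{-2}+4(c_1+1)\ell^{-2}$.

The mean cost of the step is at most $c_0^2/d^2+\Ex(|\xi|-d+d_0)^+\le c/d^2$. Summing, the mean cost of at most $L$ steps started at $x$ is at most $c(\Phi(x)+L/\ell^2)$.

No cost is incurred before time $\tau$, and $u(x_{\tau-1})=0$. Apply the last bound from time $\tau$ on. If the increment $\xi_\tau$ at that time has size at most $\ell/4$, there is no clipping at $\tau$ and $\Phi(x_\tau)\le\log(16/7)$. Otherwise $|\tilde x_\tau-x_\tau|+\Phi(x_\tau)\le c|\xi_\tau|$. By (\ref{tail}), the extra contribution of this second case is at most
\[
cL\,\Ex\big[|Y_1-G_1^2|;\,|Y_1-G_1^2|>\ell/4\big]=L\cdot o(\ell^{-2}).\qedhere
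\]
\end{proof}

We now prove the theorem. Constants $c,c'$ depend only on $\eta$, $\sigma^2$ and the arrival law. Call a quantity attached to a block \emph{negligible} if its upper limit as $L\to\infty$, uniformly over the blocks $j\ge2$, is at most $ce^{-c'/\delta}$. This property survives taking square roots and multiplying by powers of $1/\delta$. For each $L$ the number $\bar n$ of blocks tends to infinity, so the first block and other bounded terms do not affect averages over blocks.

Call a block \emph{bad} if $\tau\le L$ or $|H|>\ell$. Since $L=\delta\gamma^2$ and $\ell=\eta\gamma$, Donsker's theorem shows that the probability of a bad block is negligible. Hence so is the bound in Lemma \ref{Lreg}.

\emph{Step 1: Overflow and truncation.} In block $j$ let $\theta_k=\sum_{i\le k}G_i^2/\|G\|^2$, and define a reference level
\[
e_k=3\ell+(1-\theta_k)(\gamma\bar S_{j-1}+F_{j-1})+\theta_k(\gamma\bar S_j+H')+x_k,\qquad0\le k\le L .
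\]
Its last value in one block is its first value in the next. As $|F_{j-1}|\le2\ell$ and $|H'|,|x_k|\le\ell$, we have $0\le e_k\le\gamma+6\ell\le\Gamma$. The definitions give
\[
e_k-e_{k-1}=Y_k-g_k+x_k-\tilde x_k .
\]
The true level $E_{k+1}$ is the projection of $y=E_k+Y_k-g_k^+$ onto $[0,\Gamma]$, and $|y-E_{k+1}|=O_k+g_k^+-X_k^2$. Since $e_k\in[0,\Gamma]$,
\[
|y-E_{k+1}|+|E_{k+1}-e_k|=|y-e_k|\le|E_k-e_{k-1}|+|\tilde x_k-x_k|+g_k^- .
\]
Summing over all slots of all blocks,
\begin{equation}\label{clip}
\sum(O_k+g_k^+-X_k^2)\le\Gamma+\sum(|\tilde x_k-x_k|+g_k^-).
\end{equation}

We have $|\hat U_j|\le3$, so $|r|\,\|G\|^2\le4\gamma$. The event $|r|>\frac14$ thus forces $\|G\|^2<16\gamma$, and its probability is exponentially small in $L$. Off this event all $g_k^-$ vanish, and on it their sum over the block is at most $4\gamma$. So the mean of the left side of (\ref{clip}) per block is negligible. In particular, $\Delta/\bar n$ is negligible.

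\emph{Step 2: Comparison with an ideal input.} In block $j$ let $\Theta=G/\|G\|$, and put
\[
X^*_k=\sgn(G_k)\sqrt{g_k^+},\qquad X'=\sqrt{(1+r)^+}\,G,\qquad X^\circ=\Big(\sqrt{LP}+\frac{\bar U_j}{2\sqrt{P\delta}}\Big)\Theta .
\]
First, $(X_k-X_k^*)^2\le g_k^+-X_k^2$, which is controlled by (\ref{clip}). Second, $\|X^*-X'\|^2$ is at most $\sum_ku(x_{k-1})^2G_k^2$ if $|r|\le\frac14$, and at most $\|G\|^2/2\le8\gamma$ otherwise. As $G_k$ is independent of $x_{k-1}$, its mean is negligible.

Third, $X'=\sqrt{(LP+\gamma\tilde U)^+}\,\Theta$, where $\tilde U=\hat U_j+(H-H')/\gamma$ has bounded fourth moment. The inequality
\begin{equation}\label{sq}
\big|\sqrt{(1+y)^+}-1-y/2\big|\le y^2/2,\qquad y\in\mathbb R,
\end{equation}
gives $\|X'-X^\circ\|_2\le\|\tilde U-\bar U_j\|_2/(2\sqrt{P\delta})+o(1)$. Here
\[
\tilde U-\bar U_j=(F_{j-1}/\gamma-\bar A_j)+(H-H')/\gamma .
\]
If block $j-1$ is not bad, then $F_{j-1}$ equals the sum of $Y_k-P$ over that block. This sum divided by $\gamma$ has variance $v\delta$ and converges in law to $\Nor(0,v\delta)$. Its $L^2$ distance from its quantile transform $\bar A_j$ therefore tends to zero. If block $j$ is not bad, then $H=H'$. The bad cases contribute negligibly, by the Cauchy--Schwarz inequality and the bounded fourth moments.

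Consequently $\Ex\|X-X^\circ\|^2$ per block is negligible. In every block we also have
\begin{equation}\label{near}
\Ex\|X^\circ-G\|^2=\Ex\Big(\sqrt{LP}-\|G\|+\frac{\bar U_j}{2\sqrt{P\delta}}\Big)^2\le c/\delta .
\end{equation}

\emph{Step 3: The ideal output.} Let $W^\circ=X^\circ+N$. In block $j$ let $N^\perp$ be the part of $N$ orthogonal to $\Theta$, and put
\[
\bar V_j=\bar U_j+2\sqrt{P\delta}\,\langle N,\Theta\rangle,\qquad\bar Z_j=\bar V_j+\zeta_j,
\]
where $\zeta_j$ is the quantile transform of $\|N^\perp\|^2$ to $\Nor(0,a'\delta)$. The two added noises are independent Gaussians of variances $a\delta$ and $a'\delta$. They are independent of $\Psi$ and the arrivals. We have
\[
\|W^\circ\|^2=LP+\gamma\bar V_j+\bar V_j^2/(4P\delta)+\|N^\perp\|^2 .
\]
Thus $(\|W^\circ\|^2-L(P+\sigma^2))/\gamma-\bar Z_j\to0$ in $L^2$, with bounded fourth moments. By (\ref{sq}), $\|W^\circ\|-\psi_L(\bar Z_j)\to0$ in $L^2$, where
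\[
\psi_L(z)=\sqrt{L(P+\sigma^2)}+\frac z{2\sqrt{(P+\sigma^2)\delta}} .
\]

Let $\varphi_L$ be the increasing map which carries $\Nor(0,s\delta)$ to the law of the norm under $Q^L$. By the central limit theorem, $\varphi_L-\psi_L\to0$ pointwise. By Gaussian concentration of the norm, $|\varphi_L(z)-\psi_L(z)|/(1+|z|)$ is bounded uniformly in $L$ and $z$. Define, in block $j$,
\[
W'=\varphi_L(\bar Z_j)\,W^\circ/\|W^\circ\| .
\]
Dominated convergence gives $\Ex\|W'-W^\circ\|^2\to0$. This is uniform in $j$, as the $\bar Z_j$ have only finitely many distinct laws.

From here on, $G,X,X^\circ,W,W^\circ,W'$ denote the vectors over all $\bar n$ blocks, and $n=\bar nL$. Let $\bar Q=\Nor(0,s\delta)^{\otimes\bar n}$. Rotating $(G,N)$ within one block preserves the joint law, rotates $W^\circ$ in that block, and fixes $\bar Z$ and $Y^n$. The block directions of $W^\circ$ are therefore independent, uniform, and independent of $(\bar Z,Y^n)$. Also, $Y^n-\bar A-\bar Z$ is a Markov chain. Hence
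\begin{equation}\label{id1}
D(W'\|Q^n)=D(\bar Z\|\bar Q),\qquad D(W'|Y^n\|Q^n)\le D(\bar Z|\bar A\|\bar Q).
\end{equation}
Given $G$, observing $W^\circ$ amounts to observing $\bar V$ and independent noise. So
\begin{equation}\label{id2}
I(X^\circ;W^\circ|\bar M,G)=I(\bar U;\bar V|\bar M).
\end{equation}

We bound the right sides frame by frame. In the divergences, apply the chain rule with the linking steps placed last. The other steps are samples of independent copies of the policy, so data processing applies to them. By convexity, each linking step adds at most $\Ex D(\Nor(\bar U_j,(a+a')\delta)\|\Nor(0,s\delta))\le c/\delta$. The channel from $\bar U$ to $\bar V$ is memoryless, so the mutual information is subadditive, and each linking step adds at most $\Ex\bar U_j^2/(2a\delta)\le c/\delta$. Therefore
\begin{equation}\label{frames}
D(\bar Z\|\bar Q)+I(\bar U;\bar V|\bar M)\le\frac{\bar n(J+c/\delta)}{m+1},\qquad
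D(\bar Z|\bar A\|\bar Q)\le\frac{\bar n(J_R+c/\delta)}{m+1}.
\end{equation}

\emph{Step 4: The actual output.} Lemma \ref{Lstab} with $p=P$ gives
\[
D(W\|Q^n)\le D(W'\|Q^n)+2\sigma^{-2}\|X-G\|_2\big(\|X-X^\circ\|_2+\|W^\circ-W'\|_2\big).
\]
Since $G$ is independent of $Y^n$, we may also apply the lemma given $Y^n$. By the Cauchy--Schwarz inequality, the same bound then holds with both divergences conditioned on $Y^n$.

Next, $(\bar M,G)$ is a function of $\Psi$, so
\[
I(X;W|\Psi)\le I(X;W|\bar M,G)=\frac{\|X-G\|_2^2}{2\sigma^2}-D\big(W-G\,|\,\bar M,G\,\|\,\Nor(0,\sigma^2I)\big).
\]
The equality also holds for $(X^\circ,W^\circ)$. Apply Lemma \ref{Lstab} given $(\bar M,G)$, with $p=0$, input $X^\circ$ and comparison vector $W$. We obtain
\[
I(X;W|\Psi)\le I(X^\circ;W^\circ|\bar M,G)+\frac{\|X-G\|_2^2-\|X^\circ-G\|_2^2}{2\sigma^2}+\frac2{\sigma^2}\|X^\circ-G\|_2\|X-X^\circ\|_2 .
\]

By Steps 2 and 3, including (\ref{near}), every error term in this step is $\bar n$ times a negligible quantity. Substitute these bounds and (\ref{id1})--(\ref{frames}) into (\ref{loss}) and (\ref{lossR}), and multiply by $\gamma^2/n=1/(\bar n\delta)$. Since $(m+1)\delta\ge T$ and $\Gamma/\gamma\to1+6\eta$, the theorem follows. \hfill$\square$

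\section*{Appendix C\\ Proof of Theorem \ref{T3}}
We use four known facts.

(F1) If $X=\sqrt qB+\int\mu_t\,dt$, where $B$ is Brownian in a filtration to which $\mu$ is adapted, then $D(X\|\Wi_q)\le\Ex\int\mu_t^2dt/(2q)$. Conversely, a process with finite divergence has such a representation in its own filtration, with equality. This result of F\"ollmer holds in any dimension; see \cite{Le}.

(F2) Write $\osc$ for the maximum of a path minus its minimum, and let $\Lambda(x)=-\log\Pr(\osc_{[0,x]}B\le1)$. Then $\Lambda(x)\sim\pi^2x/2$ as $x\to\infty$ \cite{Fe}. Translating a symmetric convex set, such as $\{\osc\le w\}$, cannot increase its measure under a centred Gaussian law \cite{An}. We combine these with the elementary bound $D\ge p\log(1/p')-\log2$, valid when an event has probability $p$ under the first law and at most $p'$ under the second.

(F3) Brownian motion of variance $q$ conditioned to stay in $(0,w)$ is the strong solution of
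\[
dS=\sqrt q\,dB-\mu(S)\,dt,\qquad\mu(x)=-\frac{\pi q}w\cot\frac{\pi x}w
\]
(see \cite{Kn}). It is mixing, with stationary density $\frac2w\sin^2\frac{\pi x}w$. We always use the stationary version, for which $\Ex\mu=0$ and $\Ex\mu^2=\pi^2q^2/w^2$.

(F4) Let a signal $\mu$ of finite mean energy be independent of $B$. Then $I(\mu;\int\mu\,dt+\sqrt aB)$ equals $1/(2a)$ times the integrated causal mean square error in estimating $\mu$ \cite{Du}. In a scalar Gaussian channel with noise variance $\alpha$, the minimum mean square error is at most $2\alpha$ times the mutual information. This follows from the I-MMSE relation \cite{GSV} and the monotonicity of the error in the SNR.

\textbf{Upper bounds:} Let $B^0$ be a further independent Brownian motion. Take $S$ as in (F3), with $w=1$ and $q=v+b$, driven by $A-\sqrt bB^0$. Let $M=(S_0,B^0)$. Then $U=\sqrt bB^0+\int\mu\,dt$, and $Z-\int\mu\,dt$ is a Brownian motion of variance $s$, independent of $A$. By (F1), applied given $A$, and by (F4),
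\[
D(Z\|\Wi_s)\le J_R\le\frac{\pi^2(v+b)^2T}{2s},\qquad I(U;V|M)\le\frac{\pi^2(v+b)^2T}{2a}.
\]
These give the upper bounds in (\ref{bR}) and (\ref{bN}).

\textbf{Lower bound in (\ref{bR}):} Take a policy with $J_R<\infty$, and let
\[
z=\Ex[Z|A]=A-\Ex[S-S_0|A].
\]
This process is continuous, is adapted to $A$ by causality, and satisfies $\osc(A-z)\le1$. On any finite grid $(t_i)$, the conditional divergence of $Z$ equals
\[
\Ex\sum_i\frac{(z_{t_{i+1}}-z_{t_i})^2}{2s(t_{i+1}-t_i)}
\]
plus the conditional divergence of $Z-z$.

Given $A$, an increment of $Z$ over a time $3/b$ has variance at most $1+3(s-b)/b$. Its ratio $x$ to the reference variance $3s/b$ is thus at most $1-2b/(3s)$. So its centred version has divergence at least
\[
\tfrac12(x-1-\log x)\ge\tfrac14(1-x)^2\ge\frac{b^2}{9s^2}.
\]
Use finer and finer grids which contain the multiples of $3/b$. It follows that $z$ is absolutely continuous and
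\[
J_R\ge\frac1{2s}\Ex\int\dot z_t^2\,dt+\Big\lfloor\frac{bT}3\Big\rfloor\frac{b^2}{9s^2}.
\]
If $v>0$, then (F1) and (F2) give $\Ex\int\dot z_t^2dt/(2v)\ge D(A-z\|\Wi_v)\ge\Lambda(vT)-\log2$. Divide by $T$ and let $T\to\infty$.

\textbf{Lower bound in (\ref{bN}):} Let $v>0$, fix a policy and $\eta>0$, and put $\delta=T/(m+1)$ for an integer $m$. In this paragraph and the next, $A_j,U_j,V_j$ are the increments over $((j-1)\delta,j\delta]$. For $j\le m$ put
\[
\xi_j=A_{j+1}-U_j,\qquad\hat U_j=\Ex[U_j|V^j,M].
\]
Let $I_m=I(U^m;V^m|M)=\sum_jI(U_j;V_j|V^{j-1},M)$, so that $I_m\le I(U;V|M)$. By causality, the pair $(A_{j+1},V_j-U_j)$ is independent of $(M,U_j,\xi^{j-1},V^{j-1})$. The chain rule gives
\[
\mathsf h(\xi^m,V^m|M)\ge\tfrac m2\log(2\pi ev\delta)+\tfrac m2\log(2\pi ea\delta),
\]
and hence $\mathsf h(\xi^m|V^m,M)\ge\frac m2\log(2\pi ev\delta)-I_m$. By (F4),
\[
\sum_j\Ex(\xi_j+\hat U_j)^2=mv\delta+\sum_j\Ex(U_j-\hat U_j)^2\le mv\delta+2a\delta I_m .
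\]
So the conditional law of $\xi^m$ given $(V^m,M)$ has mean divergence at most $(1+a/v)I_m$ from $\Nor(-\hat U^m,v\delta I)$.

The $j$th partial sum of $\xi$ is $S_{j\delta}-S_0+A_{j+1}-A_1$, for $0\le j\le m$. These sums have oscillation at most $1+\eta$ with probability tending to one as $m\to\infty$. Under the Gaussian reference law, (F2) bounds the probability of this event by its value for a centred random walk. That value has upper limit at most $\exp(-\Lambda(vT/(1+\eta)^2))$. Therefore
\[
(1+a/v)\,I(U;V|M)\ge\Lambda\big(vT/(1+\eta)^2\big)-\log2 .
\]
Divide by $T$, and let $T\to\infty$ and then $\eta\to0$.

\textbf{Parts (i) and (ii):} The required lower bounds follow from (\ref{bR}), (\ref{bN}) and $\kappa\ge\kappa_R$. For the upper bounds, fix $w\in(0,1)$ and split the buffer as $S=S'+S''$, with independent parts of the form (F3). The part $S'$ has width $w$, is driven by $-\sqrt bB^0$, and has drift $-\mu'$. The part $S''$ has width $1-w$, is driven by $A$, and has drift $-\mu''$. Let $M=(S'_0,B^0)$. Then $U=\sqrt bB^0+\int(\mu'+\mu'')dt$. By (F1) and (F4),
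\begin{equation}\label{two}
\kappa\le\frac{\pi^2b^2}{2sw^2}+\frac{\pi^2v^2}{2s(1-w)^2}+\frac1{2a}\limsup_{t\to\infty}\varepsilon_t,
\end{equation}
where $\varepsilon_t$ is the causal mean square error in estimating $\mu''_t$ from $\int\mu''dt+\sqrt aB$.

We always have $\varepsilon_t\le\pi^2v^2/(1-w)^2$, and $a/s\to0$ as $\sigma^2\to\infty$. Letting $\sigma^2\to\infty$ and then $w\to0$ in (\ref{two}) proves (i) for $\kappa$.

For (ii), Brownian scaling gives $\mu''_t=v\phi_{vt}$, where $\phi$ is stationary and has a law which does not depend on $v$. It has continuous paths and a constant finite second moment, so it is continuous in $L^2$. Estimate $\mu''_t$ by the slope of the observation over the last $h=v^{-3/2}$ units of time. For $t\ge h$,
\[
\varepsilon_t\le v^2\sup_{r\le vh}\Ex(\phi_r-\phi_0)^2+a/h=o(v^2).
\]
Letting $v\to\infty$ and then $w\to0$ in (\ref{two}) proves (ii).

It remains to prove (i) for $\kappa_R$. The process $Z'=Z-\int\mu''dt$ is centred and independent of $(A,S'')$. Conditioning on $(A,S'')$ gives
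\[
J_R\le\frac{\pi^2v^2T}{2s(1-w)^2}+D(Z'\|\Wi_s).
\]
Let $\hat\mu_t=\Ex[\mu'_t|Z'_{[0,t]}]$. The innovations representation and (F1) give $D(Z'\|\Wi_s)\le\int\Ex\hat\mu_t^2dt/(2s)$. For any fixed $h$ and $t\ge h$, Jensen's inequality, the Markov property and stationarity give
\[
\|\hat\mu_t\|_2\le\big\|\Ex[\mu'_h\,|\,S'_0,Z'_{[0,h]}]\big\|_2 .
\]
We claim that the upper limit of the right side as $\sigma^2\to\infty$ is at most $\|\Ex[\mu'_h|S'_0]\|_2$.

By approximation in $L^2$, it suffices to prove the claim with a bounded function $g$ of $S'_h$ in place of $\mu'_h$. Let $\tilde Z=Z'-\int\mu'dt$. On $[0,h]$, the laws of $(S',Z')$ and $(S',\tilde Z)$ have divergence $h\Ex(\mu'_0)^2/(2(a+a'))\to0$. Their total variation distance therefore tends to zero. Since
\[
\|\Ex[g|S'_0,Z']\|_2^2=\sup_{|f|\le\|g\|_\infty}\Ex\big[2f(S'_0,Z')g-f(S'_0,Z')^2\big],
\]
we may replace $Z'$ by $\tilde Z$. Given $S'_0$, $g$ is a function of $B^0$. The Brownian motions $B^0$ and $\tilde Z/\sqrt s$ have correlation $\sqrt{b/s}$, so the Wiener chaos expansion gives
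\[
\|\Ex[g|S'_0,\tilde Z]-\Ex[g|S'_0]\|_2\le\sqrt{b/s}\,\|g\|_2\to0 .
\]
This proves the claim.

By mixing, $\|\Ex[\mu'_h|S'_0]\|_2\to0$ as $h\to\infty$. Hence $\limsup_TD(Z'\|\Wi_s)/T=o(1/s)$ as $\sigma^2\to\infty$. Letting $w\to0$ completes (i).

\textbf{Part (iii):} As $\sigma^2\to0$ we have $s\to b$, so (\ref{bR}) gives the upper bound. For the lower bound, take a policy with $J_R<\infty$ and apply the converse part of (F1) to $(A,Z)$, omitting $A$ if $v=0$. By causality, $A$ is a martingale in the filtration of this pair, so it has no drift. Thus $Z=\sqrt s\tilde B+\int\mu\,dt$, with $\tilde B$ independent of $A$ and $J_R=\Ex\int\mu^2dt/(2s)$. By (F1) again,
\[
D(A-Z\|\Wi_{v+s})\le\frac s{v+s}J_R .
\]
Now $A-Z=S-S_0-\sqrt aB-\sqrt{a'}B'$. For fixed $T$ and $\eta>0$, it follows that $\Pr(\osc(A-Z)\le1+\eta)\to1$ as $\sigma^2\to0$, uniformly over policies. By (F2) and $\kappa_R\ge K_R(T)/T$,
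\[
\liminf_{\sigma^2\to0}\kappa_R\ge\frac{v+b}{bT}\Big(\Lambda\Big(\frac{(v+b)T}{(1+\eta)^2}\Big)-\log2\Big).
\]
Letting $T\to\infty$ and then $\eta\to0$ gives $\pi^2(v+b)^2/(2b)$, as required. For constant arrivals $C=C_R$, so $\kappa=\kappa_R$. \hfill$\square$

\end{document}
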